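# The Price of Inactive Constraints: The Exponent 2/5 in Semi-Global Linear Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how far the semi-global linear convergence of the augmented primal-dual gradient algorithm (Aug-PDG) can be improved by changing the algorithm. The setting is smooth optimization with $m$ convex inequality constraints under linear independence constraint qualification and quadratic gradient growth. The constraint Jacobian is bounded in spectral norm and accessed through products with vectors. Let $R$ be the ratio of the initial distance to the smallest slack of an inactive constraint, and fix the other normalized constants. For large $R$, every randomized method needs $R^{2/5}/\log^{10}R$ oracle calls to reduce the primal-dual distance by a factor of five, even when projecting a point onto a polyhedron. Hence no linear rate is uniform in both $R$ and $m$. Conversely, a randomized method attains relative accuracy $\varepsilon$ with $O(R^{2/5}\,\mathrm{polylog}(mR)+\log(1/\varepsilon))$ calls. Computation between calls is not counted.

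## I. Introduction

The subject of this paper is the problem
$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad g(x)\le0,\tag{1}$$
where $f$ is smooth and $g=(g_1,\ldots,g_m)^\top$ has smooth convex components. Meng and Li [1] give a linear rate for Aug-PDG on (1) under quadratic gradient growth and the linear independence constraint qualification (LICQ). The rate is semi-global. It deteriorates with $R=d_0/\sigma$, where $d_0$ is the initial primal-dual distance and $\sigma$ is the smallest slack of an inactive constraint. For a fixed penalty parameter, the stated decrease per iteration is at best of order $R^{-2}$. That paper closes by asking for a method with a global linear rate.

For affine constraints of full row rank, the continuous-time dynamics are globally exponentially stable [2]. Under LICQ alone, Tang, Qu and Li [3] proved semi-global stability and showed by an example that global stability can fail. Their example concerns only those dynamics. For several standard primal-dual methods, Díaz et al. [4] bound the time to identify the active set by the square of a distance-to-margin ratio. For affine constraints and strongly convex $f$, the dual problem has quadratic growth of order $1/R$ on the ball of radius $d_0$. Restarted acceleration [5] then needs $O(R^{1/2}\log(1/\varepsilon))$ dual gradients. We know of no smaller exponent in the literature.

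The oracle lower bounds in [6], [7] use an ill-conditioned constraint matrix or Lagrangian, and those in [8]–[10] concern ill-conditioned linear systems. They do not decide whether a problem that is well conditioned at its solution can be made hard by constraints that are inactive there.

This paper shows that it can, and that the optimal exponent of $R$ is $2/5$. The lower bound hides the active set behind a matrix generalized inverse Gaussian distribution [11]. Conditioning on adaptive queries through a Schur complement follows Braverman et al. [8]. The new point is that a *discrete* solution stays hidden for nearly as many queries as there are constraints.

The upper bound uses an accelerated level method [12] in the $\ell_1$ form recently found in [13], [14], with the Steiner point as in [13], [15]. It also uses the idea of learning a diagonal preconditioner from random sketches [16]. The new point is that LICQ allows a suitable $\ell_1$ ball to be learned, although none is given.

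Section II describes the oracle and proves two lemmas. Section III states and proves the two bounds. An example is given in Section IV, and Section V concludes.

*Notations.* The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. The operations $[\cdot]_+$ and $|\cdot|$ act entrywise. For $U\subseteq[m]:=\{1,\ldots,m\}$, a subscript $U$ selects entries or rows, $\mathbf 1_U$ is the indicator vector, and $D_U:=\operatorname{diag}(\mathbf 1_U)$. The Jacobian of $g$ is $J(x)$. At the KKT point $(x^*,\lambda^*)$, write $J:=J(x^*)$ and $\mathcal I:=\{i:g_i(x^*)=0\}$. The distance from $v$ to the column space of $Z$ is $\operatorname{dist}(v,Z)$.

## II. Preliminaries

**Definition 1.** An *oracle call* at $(x,v,\lambda)$ returns
$$f(x),\quad\nabla f(x),\quad g(x),\quad J(x)v,\quad J(x)^\top\lambda.$$
A *first-order method* knows the dimensions and the constants of the problem class. It chooses its calls and its output $(\hat x,\hat\lambda)$ as measurable functions of earlier answers and a random seed.

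One iteration of Aug-PDG takes two calls. The hard instances will have variables $(x',x'')\in\mathbb R^\nu\times\mathbb R^p$ and $2p$ constraints:
$$\min\ \tfrac12\|x'\|^2+\tfrac12\|x''\|^2\quad\text{s.t.}\quad\tfrac12\big[\pm(Mx'+b)-x''+(1-\varsigma)\mathbf 1\big]\le0.\tag{2}$$

**Lemma 1.** Let $0<\varsigma\le1/10$, $\|M\|^2\le2$, $u\in\{\pm1\}^p$ and $\|b-MM^\top u-\varsigma u\|\le\varsigma/2$. Then (2) satisfies
$$\|J\|\le1,\qquad J_{\mathcal I}J_{\mathcal I}^\top\succeq I/4,\qquad\|(x^*,\lambda^*)\|\le3\sqrt p.$$
At the solution, $u_i(Mx'+b)_i\ge\varsigma/2$ for all $i$, and every inactive constraint has slack at least $\varsigma/2$. The multipliers are $\lambda^\pm=2[\pm w]_+$ for some $w$ with $\|w-u\|\le\varsigma/2$.

*Proof.* Put $e=(I+MM^\top)^{-1}(b-MM^\top u-\varsigma u)$ and $w=u+e$, so that $\|e\|\le\varsigma/2$. The point $x'=-M^\top w$, $x''=|w|$ is stationary for the stated multipliers. Moreover,
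$$Mx'+b=\varsigma u+e=w-(1-\varsigma)u.$$
Thus in pair $i$ the constraint with sign $u_i$ is active, and the other has value $-|\varsigma u_i+e_i|\le-\varsigma/2$. This verifies the KKT conditions. Finally, $J_{\mathcal I}=\frac12[\operatorname{diag}(u)M,\,-I]$, $J^\top J=\frac12\operatorname{diag}(M^\top M,I)$ and $\|(x^*,\lambda^*)\|^2\le7\|w\|^2\le9p$. ∎

**Lemma 2.** Let $j,k,s$ be integers with $k\ge0$ and $1\le s\le j-k$. Let $\Theta_0\succ0$, and let $\Theta_1\succeq0$ have rank at most $k$. Suppose that the $j\times j$ matrix $K\succ0$ has density proportional to
$$\det(K)^{s+k/2-j-1}\exp\big(-\tfrac12\operatorname{tr}K^{-1}-\tfrac12\operatorname{tr}((\Theta_0+\Theta_1)K)\big).$$
Then $\mathbb E\operatorname{tr}(\Theta_0K)\ge s(s-1)$.

*Proof.* Rotate so that $\Theta:=\Theta_0+\Theta_1$ is diagonal. By sign symmetry $\mathbb EK$ is diagonal, so
$$\mathbb E\operatorname{tr}(\Theta_0K)=\sum_i(1-c_i)\Theta_{ii}\mathbb EK_{ii},\qquad c_i:=(\Theta_1)_{ii}/\Theta_{ii}\in[0,1].$$
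Since $\sum_ic_i=\operatorname{tr}(\Theta^{-1}\Theta_1)\le k$, this is at least the sum of the $j':=j-k$ smallest numbers $\Theta_{ii}\mathbb EK_{ii}$. Let their indices form the second block of $K$. It suffices to bound $\mathbb EX$, where $X:=\operatorname{tr}(\Theta_{22}K_{22})$.

Substitute $K_{12}=\Gamma K_{22}^{1/2}$, with Jacobian $\det(K_{22})^{k/2}$, and put $\Xi=K_{11}-\Gamma\Gamma^\top$. Then
$$\det K=\det\Xi\,\det K_{22},\qquad\operatorname{tr}K^{-1}=\operatorname{tr}\Xi^{-1}+\operatorname{tr}(\Psi K_{22}^{-1}),$$
where $\Psi=I+\Gamma^\top\Xi^{-1}\Gamma$. Given $(\Gamma,\Xi)$, the density of $K_{22}$ is therefore proportional to
$$\det(K_{22})^{s-j'-1}\exp\big(-\tfrac12\operatorname{tr}(\Psi K_{22}^{-1})-\tfrac12X\big).$$

Multiply the $s$ largest eigenvalues of $K_{22}$ by $t>1$, keeping the eigenvectors. This map is injective. By the Vandermonde formula for the volume element, its Jacobian is at least $t^{s(s+1)/2+s(j'-s)}$. It multiplies the determinant factor by $t^{s(s-j'-1)}$, does not increase the $\Psi$ term, and multiplies $X$ by at most $t$. The image has probability at most one, so
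$$1\ge t^{s(s-1)/2}\,\mathbb Ee^{-(t-1)X/2}\ge t^{s(s-1)/2}e^{-(t-1)\mathbb EX/2}.$$
Letting $t\downarrow1$ gives the claim. ∎

## III. Main Results

### A. Complexity Results

The problem class is defined as follows, with the initial point placed at the origin.

**Assumption 1.** Problem (1) has a unique solution $x^*$, and $J_{\mathcal I}J_{\mathcal I}^\top\succeq\kappa I$ with $\kappa>0$.

**Assumption 2.** For some $\mu>0$ and all $x$, $(\nabla f(x)-\nabla f(x^*))^\top(x-x^*)\ge\mu\|x-x^*\|^2$.

**Assumption 3.** The gradient $\nabla f$ is $l$-Lipschitz and each $g_i$ is convex. For all $x,y$, one has $\|J(x)\|\le B$ and $\|J(x)-J(y)\|\le L\|x-y\|$.

**Assumption 4.** One has $\|(x^*,\lambda^*)\|\le d_0$ and $g_i(x^*)\le-\sigma<0$ for $i\notin\mathcal I$, where $R:=d_0/\sigma\ge2$.

**Theorem 1.** Let $R$ exceed an absolute constant, and consider any first-order method making at most $R^{2/5}/\log^{10}R$ calls. There is an instance with $f=\frac12\|\cdot\|^2$ and at most $R^{2/5}$ affine constraints, satisfying Assumptions 1–4 with $\mu=l=B=1$, $\kappa=1/4$ and $L=0$, on which
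$$\|\hat\lambda-\lambda^*\|\ge d_0/5\quad\text{and}\quad\|\hat x-x^*\|\ge\sigma/2$$
with probability at least $0.99$.

**Theorem 2.** Under Assumptions 1–4, for any $\varepsilon\in(0,1)$, a randomized first-order method returns a point within distance $\varepsilon d_0$ of $(x^*,\lambda^*)$. With probability at least $0.99$, it makes at most
$$C\big(R^{2/5}\log^c(2mR)+\log(1/\varepsilon)\big)$$
calls. Here $c$ is absolute, and $C$ depends only on $\mu,l,B,\kappa$ and $Ld_0$.

**Remark 1.** Suppose that a method has mean squared primal-dual error at most $C(1-\gamma)^kd_0^2$ after $k$ calls on the class in Theorem 1. Then $\gamma\le R^{-2/5+o(1)}$, even if $C$ is polynomial in $R$. Thus the global rate sought in [1] cannot depend on $\mu,l,B,L,\kappa,\sigma$ alone.

**Remark 2.** The papers [1], [3] bound the Jacobian by the larger constant $B_g=(\sum_i\sup_x\|\nabla g_i(x)\|^2)^{1/2}$, so Theorem 2 covers the problems of [1]. On the hard instances, $B_g^2$ is of order $m$. Theorem 1 does not exclude rates that deteriorate with $B_g$ or $m$ instead of $R$. Some such restriction is necessary, because $m$ calls reveal an affine $g$ completely.

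### B. Proof of Theorem 1

Let $p$ be large. All $o(\cdot)$ terms are uniform over methods. Set
$$\Lambda=\log p,\quad\eta=\Lambda^{-5},\quad N=\lfloor\eta p\rfloor,\quad s=p-3N,\quad\theta=\eta^2,\quad h=8p\Lambda,$$
$$\nu=p^9,\quad\delta=p^{-4},\quad\tau=20,\quad\omega_0=\theta\Lambda^4/5,\quad a_0=\omega_0/(\tau^2h).$$
Draw a $p\times p$ matrix $H\succ0$ with density
$$\pi(H)\propto\det(H)^{-s}\exp\big(-\tfrac12\operatorname{tr}H-\tfrac\theta2\operatorname{tr}H^{-1}\big).$$
Given $H$, let $G\in\mathbb R^{p\times\nu}$ have independent $\mathcal N(0,H)$ columns.

Three intermediate results are needed. They show that most eigenvalues of $H$ are tiny, that $N$ queries find no direction of comparably small curvature, and that $Hv$ therefore reveals little about $v$.

**Lemma 3.** The number $F:=\theta\,\mathbb E\operatorname{tr}H^{-1}$ satisfies $0\le F-s(s-1)\le5\eta p$. With probability $1-o(1)$,
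$$(\theta/h)I\preceq H\preceq hI,\qquad\log\det(I+H/a_0)\le p\Lambda^{-1/4}.\tag{3}$$

*Proof.* Lemma 2 with $K=H^{-1}$ and $k=0$ gives $F\ge s(s-1)$. The eigenvalues of $H$ have density proportional to
$$\prod_it_i^{-s}e^{-t_i/2-\theta/(2t_i)}\prod_{i<j}|t_i-t_j|.$$
Integration by parts gives the standard loop equation
$$\mathbb E\sum_i\phi(t_i)\Big(1+\frac{2s}{t_i}-\frac\theta{t_i^2}\Big)=\mathbb E\Big[\sum_{i,j}\frac{\phi(t_i)-\phi(t_j)}{t_i-t_j}+\sum_i\phi'(t_i)\Big],\tag{4}$$
where a diagonal quotient means $\phi'(t_i)$.

Take $\phi(t)=at/(a+t)$ with $a>0$. Put $\psi_i=a/(a+t_i)$ and $S=\sum_i\psi_i$. The quotients equal $\psi_i\psi_j$, and (4) becomes
$$F+\mathbb E\Big[(S-s)^2+\sum_i\psi_i^2\Big]=s^2+\mathbb E[a(p-S)+\theta S/a].$$
Since $\sum_i\psi_i^2\ge2S-p$, it follows that
$$F-s(s-1)+\mathbb E(S-s+1)^2\le3N+1+p\max\{a,\theta/a\}.\tag{5}$$
The choice $a=\eta$ proves the upper bound on $F$.

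Next take $\phi(t)=t^k$ with $k=\lceil\Lambda\rceil$. The moments $m_i=\mathbb E\operatorname{tr}H^i/p$ satisfy $m_k\le k(p+1)m_{k-1}+\theta m_{k-2}$. Hölder's inequality yields $m_k^{1/k}\le k(p+2)$, so $\Pr(\|H\|>h)\le pe^{-2k}\le1/p$. The matrix $\theta H^{-1}$ has the density $\pi$ with $s$ replaced by $p+1-s>0$, and obeys the same bound.

Finally, (5) with $a=a_0$ gives $\mathbb E(p-S)=O(p\Lambda^{-3/2})$. Hence $p-S\le p\Lambda^{-4/3}$ with probability $1-o(1)$. When $\|H\|\le h$, the inequality $\log(1+y)\le\frac y{1+y}(1+\log(1+y))$ bounds the log-determinant by $O(\Lambda)(p-S)$. ∎

A *strategy* receives an input vector $\beta$. In round $k$ it deterministically chooses unit vectors $z_k\in\mathbb R^p$ and $y_k\in\mathbb R^\nu$, orthogonal to its earlier choices, and observes $Hz_k$, $G^\top z_k$ and $Gy_k$. Its *record* consists of the input and the observations. After $k$ rounds, write
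$$Z=Z_k=[z_1,\ldots,z_k],\qquad D=Z^\top HZ,\qquad Y=G[y_1,\ldots,y_k].$$
Let $\mathcal F$ be the affine space of symmetric matrices with the recorded value of $HZ$.

Suppose that $(\beta,H)$ has density $\varpi$, and that $\beta$ is independent of $G$ given $H$. Then the joint law of the record and $H$ is
$$\varpi(\beta,H)\det(H)^{-k/2}e^{-\frac12\operatorname{tr}(Y^\top H^{-1}Y)}\,dH\,d\mathfrak m.\tag{6}$$
Here $dH$ is Lebesgue measure on $\mathcal F$, and the measure $\mathfrak m$ on records does not depend on $\varpi$. With no input, the same holds with $\varpi=\pi$.

To see this, note that each round reveals a linear projection of $(H,G)$ determined by the earlier record. Fubini's theorem, applied round by round, splits Lebesgue measure into a measure on records and Lebesgue measure on the consistent pairs $(H,G)$. Integrating out $G$ leaves the density of $Y$ times the density of $Z^\top G$ on $\{y_1,\ldots,y_k\}^\perp$. The latter depends on $H$ only through the recorded matrix $D$, and is absorbed into $\mathfrak m$.

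**Lemma 4.** Fix $v\ne0$ and a strategy with input $Hv$. With probability at least $1-5/\Lambda$,
$$e^\top He\ge(\theta\Lambda^4/p)\|e\|^2\quad\text{for all }e\in\operatorname{span}(v,Z_N).\tag{7}$$

*Proof.* A strategy without input can query $v$ first and then imitate the given one, orthogonalizing its queries. This takes $k=N+1$ rounds. Use $Z,D,Y$ for this new strategy.

Complete $Z$ to an orthogonal matrix $[Z,Z_\perp]$, and let $K^{-1}$ be the Schur complement of $D$ in $H$. The matrix $T=Z_\perp^\top(I-HZD^{-1}Z^\top)$ is determined by the record, and
$$H^{-1}=ZD^{-1}Z^\top+T^\top KT,\qquad\det H=\det D/\det K.$$
On $\mathcal F$, the difference $\operatorname{tr}H-\operatorname{tr}K^{-1}$ is constant and $dH\propto\det(K)^{-j-1}dK$, where $j=p-k$.

By (6), the conditional law of $K$ is that of Lemma 2 with $\Theta_0=\theta TT^\top$ and $\Theta_1=TYY^\top T^\top$. Since $s\le p-2k$, that lemma and Lemma 3 give
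$$\theta\,\mathbb E\operatorname{tr}D^{-1}=F-\mathbb E\operatorname{tr}(\Theta_0K)\le F-s(s-1)\le5\eta p.$$
Now apply Markov's inequality and $\lambda_{\min}(D)\ge1/\operatorname{tr}D^{-1}$. ∎

Fix $u\in\{\pm1\}^p$ and a strategy with input $\beta=Hv$, where $v$ is independent of $(H,G)$. Let $P_u$ and $Q$ be the laws under $v\sim\mathcal N(u,\delta^2I)$ and $v\sim\mathcal N(0,\tau^2I)$, respectively. Let $\mathcal G_k$ be the event that (3) holds, $\|v-u\|\le p^{-3}$, and
$$\omega:=\min_{z\in\operatorname{span}Z_k}(v-z)^\top H(v-z)\ge\omega_0.$$
Let $\mathcal H$ be the event $\|H^{-1}\|\le4h/\theta$.

**Lemma 5.** If the event $\mathcal E$ is determined by the record after $k\le N$ rounds, then
$$P_u(\mathcal E\cap\mathcal G_k)\le e^{p/(2\tau^2)+o(p)}Q(\mathcal E\cap\mathcal H).$$

*Proof.* Fix a record compatible with $\mathcal G_k$, and regard $v=H^{-1}\beta$ as a function of $H\in\mathcal F$. The record determines $r=\beta-HZD^{-1}Z^\top\beta$. With $e=H^{-1}r$, one has
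$$Z^\top r=0,\qquad\omega=e^\top He=r^\top v.$$
Let $\mathcal L$ be the orthogonal complement of $\beta$ and the columns of $HZ$ and $Y$. Its codimension is at most $2N+1$, and $r\perp\mathcal L$. The maps
$$H\mapsto H_w:=(I-rw^\top)H(I-wr^\top),\qquad w\in\mathcal L,$$
form an action of the additive group $\mathcal L$ on $\mathcal F$. They are unipotent, so they preserve Lebesgue measure on $\mathcal F$. They also preserve $\det H$ and $Y^\top H^{-1}Y$.

With $\xi=\omega w$, direct expansion gives
$$H_w^{-1}\beta=v+\xi,\qquad\pi(H_w)=\pi(H)\,e^{\zeta^\top\xi-\xi^\top\mathcal A\xi/2},$$
where
$$\zeta=\frac{Hr-\theta e}\omega,\qquad\mathcal A=\frac{\|r\|^2H}{\omega^2}+\frac{\theta I}\omega.$$
On $\mathcal G_k$, one has $\|r\|^2\le h\omega$ and $\|e\|^2\le h\omega/\theta$. Hence $\|\zeta\|\le p^2$ and $\tau^2\mathcal A\preceq H/a_0+5\tau^2\Lambda^{-4}I$. By (3), $\log\det(I+\tau^2\mathcal A)=o(p)$.

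If $v$ has density $\varphi$, then $\varpi=\pi(H)\varphi(H^{-1}\beta)/\det H$. Let $F_P$ be the density in (6) under $P_u$, and let $F_Q$ be the one under $Q$ multiplied by $\mathbf 1_{\mathcal H}$. Define $\bar F_P(H)=\int_{\mathcal L}F_P(H_w)\,dw$, and define $\bar F_Q$ likewise. Up to a common positive factor, they equal
$$I_P=\int_{\mathcal L}\varphi_P(v+\xi)e^{\zeta^\top\xi-\xi^\top\mathcal A\xi/2}d\xi,\qquad I_Q=\int_{\mathcal L}\mathbf 1_{\mathcal H}(H_w)\varphi_Q(v+\xi)e^{\zeta^\top\xi-\xi^\top\mathcal A\xi/2}d\xi.$$

Let $H\in\mathcal G_k$. Dropping $\mathcal A$ gives
$$I_P\le(2\pi\delta^2)^{-N-1/2}e^{\|\zeta\|\|v-u\|+\delta^2\|\zeta\|^2/2}=e^{o(p)}.$$
For $I_Q$, restrict to the ball $\|\xi\|^2\le2\tau^2p$. The indicator equals one there, because
$$\|H_w^{-1}\|^{1/2}\le\|H^{-1}\|^{1/2}+\|\xi\|/\sqrt\omega\le2\sqrt{h/\theta}.$$
Pairing $\xi$ with $-\xi$ shows that deleting the linear terms in the exponent can only decrease the integral. The remaining Gaussian has covariance at most $\tau^2I$, so the ball carries at least half of its mass. Its precision matrix is the compression of $\tau^{-2}I+\mathcal A$ to $\mathcal L$. By eigenvalue interlacing,
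$$I_Q\ge\tfrac12(2\pi\tau^2)^{-N-1/2}e^{-\|v\|^2/(2\tau^2)}\det(I+\tau^2\mathcal A)^{-1/2}=e^{-p/(2\tau^2)-o(p)}.$$

Thus, for some $\chi=e^{p/(2\tau^2)+o(p)}$, the invariant set $\Omega=\{0<\bar F_Q<\infty,\ \bar F_P\le\chi\bar F_Q\}$ contains $\mathcal G_k\cap\mathcal F$. Fubini's theorem and invariance of the measure give
$$\int_\Omega F_P=\int_{\mathcal L}\int_\Omega\frac{F_P(H)F_Q(H_w)}{\bar F_Q(H)}\,dH\,dw=\int_\Omega\frac{F_Q\bar F_P}{\bar F_Q}\le\chi\int_{\mathcal F}F_Q.$$
Integration over the records in $\mathcal E$ proves the lemma. ∎

Theorem 1 now follows in three steps.

*Step 1: the instance.* Put $\varsigma=\theta/h^2$. Let $p$ be the largest integer with
$$6\sqrt p/\varsigma=384\,p^{5/2}\Lambda^{12}\le R.$$
Scaling the constant terms of the constraints in (2) scales the KKT point and the slacks equally. One may therefore take $\sigma=\varsigma/2$, so that $3\sqrt p\le d_0=(3+o(1))\sqrt p$.

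Draw $u$ uniformly from $\{\pm1\}^p$ and $v\sim\mathcal N(u,\delta^2I)$, independently of $(H,G)$. In (2), set
$$M=G/\sqrt{\nu h},\qquad b=Hv/h+\varsigma u.$$
If $\|H\|\le h$, then $\mathbb E[\|MM^\top-H/h\|_F^2\mid H]\le2p^{-7}$. So, with probability $1-o(1)$, both $\|MM^\top-H/h\|$ and $\|v-u\|$ are at most $p^{-3}$, and Lemma 1 applies.

*Step 2: the strategy.* Fix the seed of the method. For fixed $u$, a strategy with input $Hv$ can form $b$ and answer each oracle call in two rounds. Two further rounds place the vectors
$$\hat u=\tfrac12(\hat\lambda^+-\hat\lambda^-),\qquad\tilde u=\operatorname{sign}(M\hat x'+b)$$
in the span of its queries. Since $R^{2/5}/\log^{10}R=O(p\Lambda^{-5.2})$, this fits into $N$ rounds. The queries are functions of $(b,G)$ alone.

*Step 3: the queries miss $u$.* For $0\le k<N$, let $\mathcal E_k$ be the event $\operatorname{dist}(u,Z_{k+1})^2<p/4$. For fixed $u$, it is determined after $k$ rounds.

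Under $Q$, the method runs with $b=H(v+\varsigma hH^{-1}u)/h$. On $\mathcal H$, the shift $\varsigma hH^{-1}u$ has norm at most $4\sqrt p$. Let $Q_0$ be the law obtained by omitting this shift. The Gaussian likelihood ratio and the Cauchy–Schwarz inequality give
$$Q(\mathcal E_k\cap\mathcal H)\le e^{8p/\tau^2}Q_0(\mathcal E_k)^{1/2}.$$

Under $Q_0$, the queries are independent of $u$. For a standard Gaussian vector $\gamma\in\mathbb R^{k+1}$,
$$\mathbb E_ue^{\|Z_{k+1}^\top u\|^2/4}=\mathbb E_\gamma\mathbb E_ue^{u^\top Z_{k+1}\gamma/\sqrt2}\le\mathbb E_\gamma e^{\|\gamma\|^2/4}\le2^{N/2}.$$
Hence $\mathbb E_uQ_0(\mathcal E_k)\le2^{N/2}e^{-3p/16}$. By Lemma 5 and Jensen's inequality,
$$\sum_{k<N}\mathbb E_uP_u(\mathcal E_k\cap\mathcal G_k)\le\exp\Big(\frac{17p}{2\tau^2}-\frac{3p}{32}+o(p)\Big)=o(1).\tag{8}$$

With probability $1-o(1)$, conditions (3), (7) and $\|v-u\|\le p^{-3}$ all hold. Suppose that they do, and that $k$ is the first index for which $\mathcal E_k$ occurs. Then $\operatorname{dist}(v,Z_k)^2\ge p/5$, so (7) gives $\omega\ge\omega_0$ and $\mathcal G_k$ occurs. By (8), therefore, $\operatorname{dist}(u,Z_N)\ge\sqrt p/2$ with probability $1-o(1)$.

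In that case $\|\hat u-u\|\ge\sqrt p/2$ and $\tilde u\ne u$. Lemma 1 turns these into
$$\|\hat\lambda-\lambda^*\|\ge\frac{\sqrt p-\varsigma}{\sqrt2}\ge\frac{d_0}5,\qquad\|\hat x-x^*\|\ge\frac{\varsigma}{2\sqrt2}\ge\frac\sigma2.$$
Averaging over the seed and then selecting an instance that satisfies Lemma 1 completes the proof. ∎

### C. Proof of Theorem 2

Replace $f$ and $g$ by $f(d_0x)/(c_1d_0^2)$ and $g(d_0x)/(Bd_0)$, with $c_1$ a large constant. One may then assume
$$B=1,\quad\|x^*\|\le1,\quad\|\lambda^*\|\le1,\quad L\|\lambda^*\|\le\tfrac12,\quad l^2\le\mu/2,\quad\mu,\kappa,\sigma\le1,$$
with $\sigma$ of order $1/R$. Put
$$\mathcal B=\{\lambda\ge0:\|\lambda\|\le1\},\qquad T_0=\lceil32\kappa^{-1}\log(4m)\rceil,\qquad\vartheta=1/(8T_0^2).$$
At accuracy $\Delta$, the notation $\tilde O$ hides the constants of Theorem 2 and fixed powers of $\log(2m/(\sigma\Delta))$.

At a point $x$, write $A=J(x)$ and
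$$q_x(\lambda)=\tfrac12\|\nabla f(x)+A^\top\lambda\|^2-\lambda^\top g(x).$$
This is the dual objective of a gradient step with linearized constraints. Its value and gradient cost two calls.

**Lemma 6.** For $\lambda\ge0$ and $x^+=x-\nabla f(x)-A^\top\lambda$,
$$\tfrac12\|x^+-x^*\|^2+\sigma\|\lambda_{\mathcal I^c}\|_1\le q_x(\lambda)-q_x(\lambda^*)+\tfrac{1-\mu}2\|x-x^*\|^2.\tag{9}$$

*Proof.* Let $e=x-x^*$. Convexity gives $-Ae\le g(x^*)-g(x)$. So the left side of (9) is at most $\frac12\|e\|^2-\nabla f(x)^\top e+q_x(\lambda)$.

The function $\lambda^{*\top}g$ is convex and $\frac12$-smooth, and it vanishes at $x^*$. Hence
$$b_x:=\lambda^{*\top}(g(x)-Je)\ge\|(A-J)^\top\lambda^*\|^2.$$
Using $\nabla f(x^*)=-J^\top\lambda^*$ and Assumption 2, one obtains
$$q_x(\lambda^*)-\nabla f(x)^\top e\le l^2\|e\|^2+\|(A-J)^\top\lambda^*\|^2-b_x-\mu\|e\|^2\le-\tfrac\mu2\|e\|^2.$$
Combining the two estimates proves (9). ∎

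Let $\mathcal C\subseteq\mathcal B$ be a known nonempty compact convex set. To *solve on $\mathcal C$ to accuracy $\Delta$* means to produce $\hat\lambda\in\mathcal C$ and a known convex polyhedral function $\underline q\le q_x$ such that $q_x(\hat\lambda)\le\min_{\mathcal C}\underline q+\Delta$. The next lemma adapts [12]–[15] to an $\ell_1$ bound on only some coordinates.

**Lemma 7.** Let $\|x-x^*\|\le1$ and $0<\Delta\le1/2$.

(a) One can solve on $\mathcal C$ to accuracy $\Delta$ with $\tilde O(\Delta^{-1/2})$ calls.

(b) Given $U$ and $\rho>0$ with $\|\lambda_U\|_1\le\rho$ on $\mathcal C$, there is a procedure that solves on $\mathcal C$ to accuracy $\Delta$. It takes $\tilde O(1+(\rho^2/\Delta)^{1/3})$ calls whenever $AA^\top+D_U\succeq\vartheta I$.

*Proof.* Write $q=q_x$, and take $U=[m]$ in case (a). Start with $\underline q(\lambda)=-\lambda^\top g(x)$ and a minimizer $a$ of $\underline q$ on $\mathcal C$. The gap between $q(a)$ and $\min_{\mathcal C}\underline q$ is $O(1)$.

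While the gap exceeds $\Delta$, let $t$ be its midpoint and run the loop below with $t$ fixed. The loop ends when $q(a)\le t+\Delta/4$, or when $\mathcal K:=\{\lambda\in\mathcal C:\underline q(\lambda)\le t\}$ is empty. Either outcome reduces the gap to at most $3/4$ of its value, so $O(\log(1/\Delta))$ loops suffice.

Let $z\in\mathcal K$ be the point of least norm in case (a). In case (b), choose $z\in\mathcal K$ so that $z_U$ is the Steiner point of the projection of $\mathcal K$ onto the coordinates in $U$. For a parameter $\alpha\in(0,1]$, put
$$y=(1-\alpha)a_U+\alpha z_U,\qquad\Phi(\lambda)=q(\lambda)+\tfrac12\|\lambda_U-y\|^2.$$
Run projected gradient descent for $\Phi$ on $\mathcal C$, with stepsize $1/2$, until a step has length at most $\alpha\Delta/64$. This always terminates. If $AA^\top+D_U\succeq\vartheta I$, it takes $O(\vartheta^{-1}\log(1/(\alpha\Delta)))$ steps. Since $0\preceq\nabla^2\Phi\preceq2I$, the last iterate $\zeta$ satisfies
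$$\nabla\Phi(\zeta)^\top(\lambda-\zeta)\ge-\alpha\Delta/16\quad\text{for all }\lambda\in\mathcal C.\tag{10}$$

Replace $\underline q$ by its maximum with the linearization of $q$ at $\zeta$. If $\mathcal K$ is still nonempty, let $z^+$ be its new selected point. Inequality (10) at $\tilde a=(1-\alpha)a+\alpha z^+$ yields
$$\begin{aligned}q(\zeta)-t&\le(1-\alpha)(q(a)-t)+(\zeta_U-y)^\top(\tilde a_U-\zeta_U)+\alpha\Delta/16\\&\le(1-\alpha)(q(a)-t)+\tfrac{\alpha^2}4\|z_U^+-z_U\|^2+\alpha\Delta/16.\end{aligned}$$
Replace $a$ by the better of $a$ and $\zeta$, and repeat.

Call an iteration *short* if $\alpha\|z_U^+-z_U\|^2\le\Delta/4$, and *long* otherwise. A short iteration multiplies $q(a)-t$ by at most $1-\alpha/2$. So there are $O(\alpha^{-1}\log(1/\Delta))$ short iterations.

In case (a), $\|z^+\|^2\ge\|z\|^2+\|z^+-z\|^2$. There are thus at most $4\alpha/\Delta$ long iterations, and $\alpha=\sqrt\Delta$ proves the claim.

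In case (b), recall that a compact convex set with support function $\psi$ has Steiner point $\mathbb E\nabla\psi(\gamma)=\mathbb E[\gamma\psi(\gamma)]$, where $\gamma$ is standard Gaussian. The support functions $\psi_i$ of the successive projections decrease, and their total decrease at $\gamma$ is at most $2\rho\|\gamma\|_\infty$. For suitable unit vectors $e_i$, the total movement of $z_U$ in $T$ iterations is therefore
$$\mathbb E\sum_{i\le T}(e_i^\top\gamma)(\psi_{i-1}-\psi_i)(\gamma)\le2\rho\,\mathbb E\Big[\|\gamma\|_\infty\max_{i\le T}|e_i^\top\gamma|\Big]=O(\rho\log(m+T)).$$
Take $\alpha=\min\{1,(\Delta/\rho^2)^{1/3}\}$, where one may assume $\rho\le\sqrt m$. Then $O(\alpha^{-1}\log(m+T))$ of these iterations are long. Hence $T=\tilde O(\alpha^{-1})$. ∎

The next lemma is the key step. It finds a set $U$ that conditions the dual problem as the unknown set $\mathcal I^c$ would, and on which $\lambda^*$ has little mass.

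**Lemma 8.** Suppose that $\lambda^*\in\mathcal C$, $\|x-x^*\|^2\le2\Delta\le1$ and $8L^2\Delta\le\vartheta^2$. Using at most $T_0+1$ solves to accuracy $\Delta$ on subsets of $\mathcal C$, and $\tilde O(1)$ further calls, one can find $U$ with
$$\|\lambda_U^*\|_1\le5\Delta/(\sigma\vartheta).\tag{11}$$
With probability at least $1-\mu\Delta/100$, it also satisfies
$$J(y)J(y)^\top+D_U\succeq\vartheta I\quad\text{whenever }\|y-x^*\|^2\le2\Delta.\tag{12}$$

*Proof.* For every $v\in\mathbb R^m$, Assumption 1 gives $\kappa\|v_{\mathcal I}\|^2\le2\|J^\top v\|^2+2\|v_{\mathcal I^c}\|^2$. Thus $JJ^\top+D_{\mathcal I^c}\succeq\kappa I/3$. Since $\|AA^\top-JJ^\top\|\le\vartheta\le\kappa/12$,
$$AA^\top+D_{\mathcal I^c}\succeq\kappa I/4.\tag{13}$$

*Selecting a weight.* Let $\mathcal W\subseteq[0,1]^m$ be a known compact convex set containing $\mathbf 1_{\mathcal I^c}$. It is shown first how to find $w\in\mathcal W$ with $w^\top\lambda^*\le5\Delta/\sigma$.

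By (9), every $\lambda\ge0$ satisfies
$$q_x(\lambda)\ge q_x(\lambda^*)+\sigma\|\lambda_{\mathcal I^c}\|_1-\Delta.$$
One solve on $\mathcal C$ therefore provides a number $t=q_x(\hat\lambda)+\Delta$ with $q_x(\lambda^*)\le t\le q_x(\lambda^*)+2\Delta$. This number serves for every $\mathcal W$. On the convex set
$$\mathcal C'=\Big\{\lambda\in\mathcal C:\min_{w\in\mathcal W}w^\top\lambda\ge5\Delta/\sigma\Big\},$$
one has $q_x\ge t+2\Delta$. A solve on $\mathcal C'$ thus gives a minorant with $\underline q\ge t+\Delta$ there.

The known convex set $\mathcal K=\{\lambda\in\mathcal C:\underline q(\lambda)\le t\}$ contains $\lambda^*$ and misses $\mathcal C'$. If $\mathcal C'$ is empty, take $\mathcal K=\mathcal C$. By the minimax theorem, some $w\in\mathcal W$ satisfies $\max_{\lambda\in\mathcal K}w^\top\lambda\le5\Delta/\sigma$. Finding it requires no further calls.

*Choosing the sets $\mathcal W$.* Put $P_0=I$. For $i=1,\ldots,T_0$, compute $V=P_{i-1}\Gamma$ and $A^\top V$, where $\Gamma$ is a fresh $m\times k$ matrix with independent $\mathcal N(0,1/k)$ entries. By (13), the set
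$$\mathcal W=\Big\{w\in[0,1]^m:\operatorname{tr}\big(V^\top(AA^\top+\operatorname{diag}w)V\big)\ge\tfrac\kappa4\|V\|_F^2\Big\}$$
contains $\mathbf 1_{\mathcal I^c}$. Select $w^{(i)}\in\mathcal W$ as above, and define
$$E_i=\tfrac12(AA^\top+\operatorname{diag}w^{(i)}),\qquad P_i=(I-E_i)P_{i-1}.$$
Note that $0\preceq E_i\preceq I$. These matrices are only applied to vectors, so the sketches cost $O(kT_0^2)$ calls.

Let $e$ range over the coordinate vectors and an orthonormal eigenbasis of $AA^\top$. By the chi-squared tail bound, some $k=\tilde O(1)$ ensures the following with probability at least $1-\mu\Delta/100$. In all rounds and for all such $e$, the number $\|V^\top e\|^2$ is within a factor of two of $\|P_{i-1}^\top e\|^2$.

On this event, $\operatorname{tr}(P_{i-1}^\top E_iP_{i-1})\ge\frac\kappa{32}\|P_{i-1}\|_F^2$. Hence $\|P_i\|_F^2\le(1-\kappa/32)\|P_{i-1}\|_F^2$, and $\|P_{T_0}\|\le1/2$. For a unit vector $v$, telescoping gives
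$$\tfrac12\le\|v-P_{T_0}v\|\le\sum_i\|E_iv\|\le\Big(T_0\sum_iv^\top E_iv\Big)^{1/2}.$$
The average $\bar w$ of the weights therefore satisfies $AA^\top+\operatorname{diag}\bar w\succeq4\vartheta I$.

Take $U=\{j:\bar w_j\ge\vartheta\}$. The bound $\bar w^\top\lambda^*\le5\Delta/\sigma$ always holds, and gives (11). On the above event, $AA^\top+D_U\succeq3\vartheta I$. Then (12) follows from $\|J(y)J(y)^\top-AA^\top\|\le4L\sqrt{2\Delta}\le2\vartheta$. ∎

The method of Theorem 2 has two phases.

*First phase.* Put $x_0=0$, $\mathcal C_0=\mathcal B$ and
$$\Delta_j=\tfrac12(1-\mu/2)^j,\qquad\Delta_*=\min\{\sigma^{4/5},\ \vartheta^2/(8L^2)\},$$
with $1/0=\infty$. At stage $j$, solve $q_{x_j}$ on $\mathcal C_j$ to accuracy $\mu\Delta_j/2$. Let $x_{j+1}$ be the resulting point $x^+$ of Lemma 6.

If $\Delta_j>\Delta_*$, keep $\mathcal C_{j+1}=\mathcal B$. Otherwise apply Lemma 8 to $(x_j,\Delta_j,\mathcal C_j)$ and set
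$$\mathcal C_{j+1}=\{\lambda\in\mathcal B:\|\lambda_U\|_1\le5\Delta_j/(\sigma\vartheta)\}.$$
By (9), (11) and induction, $\lambda^*\in\mathcal C_j$ and $\|x_j-x^*\|^2\le2\Delta_j$ always hold. Since $\sum_j\mu\Delta_j=1$, all instances of (12) hold with probability at least $0.99$.

Up to and including the first stage with $\Delta_j\le\Delta_*$, use Lemma 7(a). Each such stage costs $\tilde O(\Delta_*^{-1/2})=\tilde O(\sigma^{-2/5})$ calls. Afterwards use Lemma 7(b), so that each stage costs
$$\tilde O\big(1+(\Delta_j/\sigma^2)^{1/3}\big)=\tilde O(\sigma^{-2/5}).$$
End the phase once $\sqrt{2\Delta_j}\le\min\{\sigma/4,\kappa/(4L)\}$. This takes $O(\log(2R))$ stages.

*Second phase.* The active set is now known, because $\mathcal I=\{i:g_i(x_j)>-\sigma/2\}$. Continue the updates of $x_j$, but minimize $q_{x_j}$ over $\{\lambda\ge0:\lambda_{\mathcal I^c}=0\}$ by projected gradient descent with unit stepsize. Start each stage from the previous multiplier, and the first from zero.

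On this set, $q_{x_j}$ is $1$-smooth and $\kappa/2$-strongly convex. The $\mathcal I$-part of $\nabla q_{x_j}(\lambda^*)$ has norm $O(\sqrt{\Delta_j})$, so the minimizer is within $O(\sqrt{\Delta_j})$ of $\lambda^*$. Each step contracts the distance to the minimizer by $1-\kappa/2$, and leaves an objective gap of at most half the previous squared distance.

Consequently, the first stage needs $O(\log(2R))$ steps. Each later stage needs $O(1)$ steps to reach the gap $\mu\Delta_j/2$ and to keep the multiplier within a fixed multiple of $\sqrt{\Delta_j}$ of $\lambda^*$. By (9), $\|x_j-x^*\|^2\le2\Delta_j$ persists. After $O(1+\log(1/\varepsilon))$ stages, the required accuracy is reached. ∎

## IV. Example

The random problem (2) of Section III-B isolates the effect of inactive constraints.

First delete its $p$ inactive constraints. The solution and the remaining multipliers do not change. The Hessian of the dual minimization problem becomes
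$$\tfrac14\big(I+\operatorname{diag}(u)MM^\top\operatorname{diag}(u)\big),$$
whose eigenvalues lie in $[1/4,3/4]$. Projected dual gradient descent with stepsize $2$ halves $\|\lambda-\lambda^*\|$ at every iteration. Six oracle calls therefore reduce the multiplier error to $d_0/8$, for every $p$.

Now restore the deleted constraints. By the proof of Theorem 1, every method making at most $p/(3\log^5p)$ calls has multiplier error at least $d_0/5$ with probability $1-o(1)$. On the other hand, $p$ calls reveal $M$ and $b$ entirely. Constraints that play no role at the solution thus raise the cost from a constant to nearly that of reading the whole problem.

## V. Conclusion

Under LICQ, quadratic gradient growth and spectral-norm bounds, the number of Jacobian-vector products needed by randomized methods has been shown to scale as $(d_0/\sigma)^{2/5}$. This holds with the other normalized constants fixed, and up to logarithms of $d_0/\sigma$ and $m$. The semi-global behavior of Aug-PDG is therefore a feature of the problem class, although its exponent can be lowered below that of restarted acceleration. It remains open whether the exponent $2/5$ can be attained deterministically, or with iterations as cheap as those of Aug-PDG.
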